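# Agreement Concerning Product Terms: When Two Relative-Risk Regressions Fix the Direction of Effect-Measure Modification

Claude

*Autonomous unpublished manuscript*

## Abstract

For a binary exposure and two strata, Shannin and Brumback proved that six effect measures agree on the direction of modification whenever the relative risks for the outcome and for its opposite agree. In practice, that direction is read from the product term of a regression, where variables may be continuous and every model may be wrong. We show that the two relative risks still decide it. Suppose the exposure and modifier are independent, as in a randomized trial. Fit each model by making its residuals orthogonal to its regressors, as logistic, Poisson and least-squares regression do. If the two relative-risk regressions give the product term the same nonzero sign, then so do the identity link and every bi-log-concave link, including the logit, probit and both log-log links. Otherwise, an explicit link makes the product term vanish. The true risks are unrestricted, apart from conditions ensuring that the fits exist.

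We also determine how far this rule extends. No further distribution function can serve as an inverse link. For a binary exposure and a bounded modifier, we classify all designs in which the rule is valid. For a randomized binary exposure and a binary modifier, we classify all covariate distributions for which it survives linear adjustment. In logistic regression, an independent covariate of any distribution is harmless up to a fitted odds ratio of $17+12\sqrt2$ across its range, and this constant is sharp.

**Keywords:** Relative Risks, Odds Ratio, Product Terms, Link Functions, Model Misspecification, Heterogeneity of Treatment Effect

## 1 Introduction

Whether a factor strengthens or weakens the effect of an exposure can depend on the effect measure [1, 2], and even on which of two opposite outcomes is counted [3]. Shannin and Brumback [1] found a way to rule out this dependence. Given risks $p_1$ and $p_2$, they considered the relative risk $\mathrm{RR}=p_2/p_1$ and the other relative risk $\mathrm{RR}^*=(1-p_1)/(1-p_2)$. If these rank two strata in the same order, then so do the risk difference (RD), the odds ratio (OR) and the two cumulative hazard ratios (HR and HR\*).

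That theorem concerns four risks. Most analyses instead fit a model such as
$$P(Y=1\mid A,V)\approx F(\beta_0+\beta_1A+\beta_2V+\beta_3AV)$$
and report the sign of $\beta_3$. The exposure $A$ may be a dose, and the modifier $V$ may be age or a risk score. Different links now give different approximations to the true risks, so there is no common table on which to compare them. Facts about tables need not carry over. For example, Appendix C shows that the regression version of a conjecture in [1] is false.

We prove that the rule of the two relative risks does carry over when $A$ and $V$ are independent, however badly the models are misspecified. The criterion can be read from a single least-squares fit. Center $A$ and $V$, let $b_A$, $b_V$ and $b$ be the coefficients of $A$, $V$ and $AV$, and let $m$ be the overall risk. For the links and the fitting method of Section 2, the product term has the same nonzero sign under every link exactly when
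$$b\ \text{ lies outside the closed interval with endpoints }\ \frac{b_Ab_V}{m}\ \text{ and }\ -\frac{b_Ab_V}{1-m}.$$
We then ask which links, designs and covariate adjustments permit such a rule. In the settings listed in the abstract, we obtain necessary and sufficient conditions.

The closest regression result we know is that of Owen and Roediger [4]. They showed that the maximum likelihood slope of a binary regression with one predictor has the same sign under all bi-log-concave links. Li and Duan [5] showed that, under a linearity condition on the regressors, a wrong link only rescales the slopes. Neither result covers product terms, whose signs do change with the link [6].

We borrow several ideas. Comparing an interaction with the product of the main effects goes back to Tukey [7]. The association between $A$ and $V$ among cases underlies the case-only design [8]. The opposite movement of the two relative risks under a latent shift was studied by Scanlan [9] and by Lambert and Subramanian [10]. The symmetrization in Lemma 3 is classical in the study of dependence [11].

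Section 2 defines the links and the fits, and Section 3 gives two illustrations. Section 4 proves the main theorem. Section 5 classifies designs. Section 6, supported by Appendices A and B, treats covariate adjustment. Section 7 discusses applications and limitations, and Appendix C gives two counterexamples.

## 2 Product Terms

### 2.1 Admissible Links

We name each link by its inverse $F$, so that the risk is $F(\eta)$. A distribution function $H$ is *bi-log-concave* if $H$ and $1-H$ are both log-concave [12]. This holds whenever $H$ has a log-concave density. We call $F$ *admissible* if it is one of the following:

- a continuous, strictly increasing, bi-log-concave distribution function on $\mathbb R$;
- a *straight link*, meaning $\eta$, or $c+e^{\eta}$ with $c\le0$, or $c-e^{-\eta}$ with $c\ge1$.

The probit link and all links in Table 1 are admissible.

| Measure | RR | RR\* | RD | OR | HR | HR\* |
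|---|---|---|---|---|---|---|
| $F(\eta)$ | $e^\eta$ | $1-e^{-\eta}$ | $\eta$ | $\Lambda(\eta)=\frac{e^\eta}{1+e^\eta}$ | $1-e^{-e^\eta}$ | $e^{-e^{-\eta}}$ |

*Table 1: The links of the six effect measures in [1].*

### 2.2 Fitting the Models

Let $Y\in\{0,1\}$. Let $X$ be the vector of regressors, consisting of $1,A,V,AV$ and possibly others. Expectations may refer to a population or to a weighted sample. We make two assumptions throughout:

- The moment generating function of $X$ is finite everywhere.
- There is no separation. That is, no $\beta\ne0$ has $\beta'X\ge0$ almost surely among cases and $\beta'X\le0$ almost surely among non-cases.

We fit link $F$ by solving
$$E\big[X\{Y-F(\beta'X)\}\big]=0. \tag{1}$$
For OR this is ordinary logistic regression, for RD it is least squares, and for RR it is Poisson regression of a binary outcome [13]. For RR\* it is Poisson regression of $1-Y$ with the signs of the coefficients reversed. As usual, straight links may give fitted values outside $[0,1]$. Whenever a model is correct, (1) returns its true coefficients.

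Equation (1) has exactly one solution. Indeed, if $\Phi'=F$, then (1) is the stationarity condition of the strictly convex function $E[\Phi(\beta'X)-Y\beta'X]$. The limiting slope of this function along a ray $\beta\neq0$ is at least
$$E[(1-Y)(\beta'X)^++Y(\beta'X)^-]>0,$$
so the function is coercive. Its minimizer depends continuously on $E[XY]$.

Write $\beta_F$ for the fitted coefficient of $AV$. We study the following statement.

> **The rule.** If $\beta_{\mathrm{RR}}$ and $\beta_{\mathrm{RR}^*}$ are both positive, then $\beta_F$ is positive. If both are negative, then $\beta_F$ is negative.

A *design* is a distribution of linearly independent regressors. The rule is *valid* in a design if it holds for every conditional distribution of $Y$ without separation.

### 2.3 Critical Values

Let $\mu_F$ be the risk fitted by (1) when $AV$ is left out of the model.

**Lemma 1.** *The coefficient $\beta_F$ has the same sign as $e=E[AV(Y-\mu_F)]$.*

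*Proof.* Let $\eta$ and $\eta_0$ be the linear predictors with and without $AV$, and put $d=F(\eta)-F(\eta_0)$. By (1), $E[AVd]=e$, and $d$ is orthogonal to every other regressor. Hence
$$\beta_F\,e=E[d\,(\eta-\eta_0)]. \tag{2}$$
Since $F$ is strictly increasing, the right side is positive unless $\eta=\eta_0$ almost surely. In that case $\beta_F=e=0$. ∎

Centering $A$ and $V$ does not change $\beta_F$. With both centered, define
$$m=E[Y],\qquad m_A=E[AY],\qquad m_V=E[VY],\qquad T=E[AVY].$$
By (1), replacing $Y$ with $\mu_F$ leaves $m$, $m_A$ and $m_V$ unchanged. We call $T_F=E[AV\mu_F]$ the *critical value* of $F$. Lemma 1 says that $\beta_F$ has the sign of $T-T_F$.

Let $J$ be the closed interval with endpoints $m_Am_V/m$ and $-m_Am_V/(1-m)$. Let $W$ denote any additional covariates.

**Lemma 2.** *Suppose $A$ is independent of $(V,W)$, and each regressor other than $AV$ is a function of $A$ alone or of $(V,W)$ alone. Then $T_{\mathrm{RD}}=0$, and the straight link with constant $c$ has*
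$$T_F=\frac{m_Am_V}{m-c}.$$
*Thus the critical values of the straight links fill $J$, whose endpoints are $T_{\mathrm{RR}}$ and $T_{\mathrm{RR}^*}$.*

*Proof.* For the identity link, $\mu_F$ is a function of $A$ plus a function of $(V,W)$, and each summand is orthogonal to $AV$. For the other straight links, $\mu_F-c=f(A)k(V,W)$ for some functions $f$ and $k$. Independence gives
$$m-c=E[f]\,E[k],\quad m_A=E[Af]\,E[k],\quad m_V=E[f]\,E[Vk],\quad T_F=E[Af]\,E[Vk].$$
So $(m-c)T_F=m_Am_V$. The two relative risks correspond to $c=0$ and $c=1$. ∎

Under the hypotheses of Lemma 2, the rule therefore holds for every link with $T_F\in J$. Moreover, the signs of $\beta_{\mathrm{RR}}$ and $\beta_{\mathrm{RR}^*}$ do not depend on which additional regressors are included.

## 3 Case Studies

### 3.1 A Trial in Which Every Model Is Wrong

Consider a hypothetical trial with six equally large cells.

| Risk | $V=-1$ | $V=0$ | $V=1$ |
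|---|---|---|---|
| Control | 0.1 | 0.3 | 0.2 |
| Exposure | 0.2 | 0.3 | 0.7 |

*Table 2: The control risks are not monotone in $V$, so no link fits them with a linear predictor.*

Comparing strata in pairs gives conflicting answers. On every scale, the effect falls from the first stratum to the second and rises from the second to the third.

Least squares gives $m=0.3$, $b_A=0.2$, $b_V=0.15$ and $b=0.2$. The interval from the introduction is $[-0.043,\,0.1]$, and $b$ exceeds it by $0.1$. Theorem 1 will show that the product term is positive under every admissible link, and that the logistic product term is at least $0.4$. Its actual value is about $0.84$.

### 3.2 COVID-19 Mortality

The COVID-19 study in [1] compares risks $(0.009,\,0.075)$ in one age group with $(0.106,\,0.253)$ in another. Weighting the cells equally gives $b=0.081$, which lies in the interval $[-0.016,\,0.132]$. Lemma 2 then supplies a link with no product term, namely the straight link with $c=m-b_Ab_V/b\approx-0.070$. Indeed, after adding $0.070$ to each risk, both age groups have a ratio of about $1.835$.

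## 4 Theorem: With Independent Exposure and Modifier, the Two Relative Risks Decide Every Admissible Link.

**Theorem 1.** *Let $A$ and $V$ be independent, and let the regressors be $1,A,V,AV$. Let $b_A,b_V,b$ be the centered least-squares coefficients, and let $B$ be the closed interval with endpoints $b_Ab_V/m$ and $-b_Ab_V/(1-m)$. The following are equivalent:*

1. *$\beta_{\mathrm{RR}}>0$ and $\beta_{\mathrm{RR}^*}>0$.*
2. *$\beta_F>0$ for every admissible $F$.*
3. *$\operatorname{Cov}(A,V\mid Y=1)>0>\operatorname{Cov}(A,V\mid Y=0)$.*
4. *$b$ lies above $B$.*

*The corresponding statements with all directions reversed are also equivalent. In the remaining case $b\in B$, some straight link has $\beta_F=0$.*

*Finally, if $F$ is admissible and has Lipschitz constant $L$, then $|\beta_F|\ge\operatorname{dist}(b,B)/L$. In particular, $|\beta_{\mathrm{OR}}|\ge4\operatorname{dist}(b,B)$.*

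The true risks have no structure that we can use. The fitted risk $\mu_F$ is additive on its own scale, however, and it shares the three moments that determine $J$. We apply a correlation inequality to $\mu_F$.

### 4.1 An additive model has its critical value between those of the two relative risks.

Call a pair of random variables $(A,S)$ *monotone* if, for an independent copy $(A',S')$, the product $(A-A')(S-S')$ is almost surely nonnegative or almost surely nonpositive. This holds when either variable is a monotone function of the other.

**Lemma 3.** *Let $(A,S)$ and $(V,R)$ be independent monotone pairs, with $A$ and $V$ centered. Let $H$ be a bi-log-concave distribution function, and put $\mu=H(S+R)$. If $E[\mu]=m\in(0,1)$, $E[A\mu]=m_A$ and $E[V\mu]=m_V$, then $E[AV\mu]\in J$.*

*Proof.* Replacing $A$ by $-A$ reflects both $E[AV\mu]$ and $J$, and the same holds for $V$. So we may assume that $(A-A')(S-S')\ge0$ and $(V-V')(R-R')\ge0$. Put $t=E[AV\mu]$ and
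$$K=H(S+R)\,H(S'+R')-H(S+R')\,H(S'+R).$$
Expanding the product gives
$$E\big[(A-A')(V-V')\,H(S+R)H(S'+R')\big]=2(mt-m_Am_V).$$
By independence, exchanging $(V,R)$ with $(V',R')$ preserves the joint distribution. It also reverses the sign of $V-V'$. Therefore
$$E\big[(A-A')(V-V')K\big]=4(mt-m_Am_V). \tag{3}$$

The two pairs of arguments in $K$ have the same sum. When $(S-S')(R-R')>0$, the first pair is farther apart, so log-concavity gives $K\le0$. Likewise, $K\ge0$ when that product is negative, and $K=0$ when it vanishes. The integrand in (3) is thus nonpositive, and
$$mt\le m_Am_V.$$

This argument used only the log-concavity of $H$, so it also applies to $1-H$. That replacement changes $(m,m_A,m_V,t)$ to $(1-m,-m_A,-m_V,-t)$, giving
$$-(1-m)t\le m_Am_V.$$
The two inequalities place $t$ in $J$. ∎

### 4.2 If RR and RR\* agree, then every admissible link agrees with them.

*Proof of Theorem 1.* If $F$ is an admissible distribution function, then $\mu_F=F(S+R)$ with $S$ affine in $A$ and $R$ affine in $V$. Lemma 3 gives $T_F\in J$. Together with Lemma 2, this shows that the critical values of all admissible links form exactly the interval $J$.

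By Lemma 1, statements 1 and 2 each say that $T$ lies above $J$. Their reversals each say that $T$ lies below $J$. If $T\in J$, some straight link has $T_F=T$, and hence $\beta_F=0$.

Statement 3 is the same condition, because
$$m^2\operatorname{Cov}(A,V\mid Y=1)=mT-m_Am_V,$$
$$(1-m)^2\operatorname{Cov}(A,V\mid Y=0)=-(1-m)T-m_Am_V.$$

The centered regressors are orthogonal. With $\tau=E[A^2]E[V^2]$, we therefore have $T=\tau b$ and $m_Am_V=\tau b_Ab_V$. Hence $J=\tau B$, which gives statement 4.

For the final claim, use the notation of Lemma 1. The Lipschitz condition gives $d^2\le L\,d(\eta-\eta_0)$. By the Cauchy–Schwarz inequality and (2),
$$e^2\le\tau E[d^2]\le\tau L\,\beta_Fe.$$
Since $|e|=|T-T_F|\ge\tau\operatorname{dist}(b,B)$, the bound follows. The logistic function has $L=1/4$. ∎

### 4.3 The main effects need not be linear.

**Corollary 1.** *Let $A$ and $V$ be independent.*

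*(a) If $b\notin B$, then the true risk cannot be written as $H(\alpha(A)+\gamma(V))$ with $H$ a bi-log-concave distribution function and $\alpha,\gamma$ monotone.*

*(b) Suppose $A$ and $V$ take finitely many values, and the marginal risks $P(Y=1\mid A=a)$ and $P(Y=1\mid V=v)$ are monotone. Then the equivalences of Theorem 1 remain true when every level of $A$ and of $V$ has its own main effect.*

*Proof.* For (a), Lemma 3 applied to such a risk would give $T\in J$.

For (b), write $\mu_F=F(\alpha(A)+\gamma(V))$. Equation (1) gives
$$E[F(\alpha(a)+\gamma(V))]=P(Y=1\mid A=a).$$
The left side is strictly increasing in $\alpha(a)$, so $\alpha$ is monotone. The same holds for $\gamma$. Lemmas 2 and 3 now apply as before. ∎

### 4.4 No other distribution function obeys the rule.

**Lemma 4.** *Let $H$ be a continuous, strictly increasing distribution function on $\mathbb R$ that is not bi-log-concave. Then, for some $s$ and some $h>0$, the two relative risks rank the strata $(H(s),H(s+h))$ and $(H(s+h),H(s+2h))$ in the same strict order.*

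*Proof.* Call the three risks $p<q<r$. If $\log H$ is not concave, we can choose $s$ and $h$ with $pr>q^2$. Then RR is larger in the second stratum. The inequality of arithmetic and geometric means gives $p+r>2q$, and then $(1-p)(1-r)<(1-q)^2$. So RR\* is also larger in the second stratum. If $\log(1-H)$ is not concave, exchange the two outcomes. ∎

This table has $\beta_H=0$. The rule therefore fails for $H$ even when $A$ and $V$ are binary and independent.

## 5 Theorem: For a Binary Exposure, the Rule Requires Balance or a Two-Level Modifier.

The theorem in [1] allows arbitrary cell sizes, while Theorem 1 allows arbitrary modifiers. For a binary exposure and a bounded modifier, these are the only two possibilities up to translation.

**Theorem 2.** *Let $A\in\{0,1\}$, let $V$ be bounded, and let the regressors be $1,A,V,AV$. Write $G_a$ for the distribution of $V$ given $A=a$. The rule is valid for every admissible link if and only if one of the following holds:*

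- *$G_1$ is a translate of $G_0$;*
- *each $G_a$ is supported on two points, with the same distance between them in both arms.*

Here (1) fits an intercept and a slope in each arm, and $\beta_F$ is the difference of the slopes. Translating $V$ within an arm does not change that arm's slope.

### 5.1 Both kinds of design obey the rule.

In the first case, a translation makes $A$ and $V$ independent, and Theorem 1 applies. In the second, a translation produces a saturated two-by-two model. Its coefficients do not depend on the cell sizes, so we may make the cells equal and apply Theorem 1 again.

### 5.2 If the rule is valid, exponential risks have the same RR\* slope in both arms.

Assume the rule is valid for every admissible link. Translate each $G_a$ so that its support has maximum $0$. Neither distribution is a point mass, since the regressors are linearly independent.

Let $E_a$ denote expectation under $G_a$, and define the strictly increasing function
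$$k_a(u)=\frac{E_a[Ve^{uV}]}{E_a[e^{uV}]}.$$
By (1), the RR slope $u$ and the RR\* slope $s$ in arm $a$ solve
$$k_a(u)=E[V\mid Y=1,A=a],\qquad k_a(-s)=E[V\mid Y=0,A=a]. \tag{4}$$

For $z>0$ and $0<r<1$, let $s_a(r,z)$ be the RR\* slope in arm $a$ when the risk is $re^{zv}$. We claim that $s_0(r,z)=s_1(r,z)$.

Suppose not, and label the arms so that $s_1(r,z)<s_0(r,z)$. Define
$$F(\eta)=\begin{cases}re^\eta,&\eta\le0,\\ 1-(1-r)e^{-r\eta/(1-r)},&\eta>0.\end{cases}$$
This distribution function has a positive log-concave density, so it is admissible. Assign risk $F(zv)=re^{zv}$ in arm 0 and risk $F(zv+\varepsilon)$ in arm 1. Then $\beta_F=0$. By continuity, $\beta_{\mathrm{RR}^*}<0$ for small $\varepsilon>0$.

The RR slope in arm 0 is $z$. In arm 1, the risk is $e^{zv}$ times a continuous nonincreasing function of $v$. That function is strictly decreasing for $v>-\varepsilon/z$, so it is not $G_1$-almost surely constant. It therefore has negative covariance with $V$ under the distribution proportional to $e^{zv}G_1(dv)$. The mean of $V$ among cases is thus less than $k_1(z)$, and (4) gives an RR slope less than $z$.

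Hence $\beta_{\mathrm{RR}}<0$ as well. This contradicts the rule and proves the claim.

### 5.3 Equal RR\* slopes determine the design.

Let $\nu_a$ and $\sigma_a^2$ be the mean and variance of $G_a$. Put
$$M_a(z)=E_a[e^{zV}],\qquad C_a(z)=E_a[(V-\nu_a)e^{zV}]>0,\qquad \psi_a(s)=\nu_a-k_a(-s).$$
When the risk is $re^{zv}$, the mean of $V$ among non-cases is $\nu_a-rC_a(z)/(1-rM_a(z))$. Equation (4) becomes
$$\frac1r=M_a(z)+\frac{C_a(z)}{\psi_a(s)}.$$
For fixed $z$, every sufficiently small $s>0$ arises from some $r$. Section 5.2 therefore gives
$$M_0(z)+\frac{C_0(z)}{\psi_0(s)}=M_1(z)+\frac{C_1(z)}{\psi_1(s)} \tag{5}$$
for every $z>0$ and all sufficiently small $s>0$.

We have $\psi_a(s)/s\to\sigma_a^2$ as $s\to0$. Multiplying (5) by $s$ and taking this limit shows that
$$\frac{C_0(z)}{\sigma_0^2}=\frac{C_1(z)}{\sigma_1^2}=:C(z).$$
Substituting back,
$$\frac{M_0(z)-M_1(z)}{C(z)}=\frac{\sigma_1^2}{\psi_1(s)}-\frac{\sigma_0^2}{\psi_0(s)}.$$
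Comparing two values of $z$ at a common small $s$ shows that the left side is a constant $\kappa$.

Compactly supported signed measures are determined by their Laplace transforms. The last two displays therefore yield
$$\frac{v-\nu_0}{\sigma_0^2}\,G_0(dv)=\frac{v-\nu_1}{\sigma_1^2}\,G_1(dv),\qquad G_1(dv)=\Big(1-\kappa\,\frac{v-\nu_0}{\sigma_0^2}\Big)G_0(dv).$$
If $\kappa=0$, then $G_1=G_0$. If $\kappa\ne0$, substituting the second identity into the first shows that $G_0$-almost every $v$ solves one nontrivial quadratic equation. Then $G_0$ is supported on two points. By the second identity, $G_1$ is supported on the same two points. This proves Theorem 2. ∎

## 6 Theorem: Whether the Rule Survives Adjustment Depends on the Covariates.

In a randomized trial, adjustment leaves the signs of $\beta_{\mathrm{RR}}$ and $\beta_{\mathrm{RR}^*}$ unchanged, by Lemma 2. It can change the sign of $\beta_{\mathrm{OR}}$.

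**Theorem 3.** *Let $A$ be independent of $(V,W)$, and let the regressors be $1,A,V,W,AV$.*

*(a) The rule is valid for every admissible link under either of these conditions:*

- *(i) $W=\theta V+U$, where $\theta$ is a constant vector, $U$ is independent of $V$, and every linear combination of $U$ has a bi-log-concave distribution function;*
- *(ii) $(V,W)$ is elliptically distributed.*

*(b) If $A$ and $V$ are binary, then (i) is necessary, even for validity with the logit link alone.*

*(c) Suppose $W=\theta V+U$ with $U$ independent of $V$, with no condition on the shape of its distribution. Let $\gamma$ be the coefficient of $W$ in the logistic fit without $AV$. If $\gamma'U$ lies in an interval of length at most $\log(17+12\sqrt2)$, then the rule holds for the logit link. No larger constant can replace $17+12\sqrt2\approx33.97$.*

The condition on $U$ in (i) is the multivariate form of bi-log-concavity considered by Saumard [14]. Every log-concave distribution satisfies it. We prove (a) here, (b) in Appendix A, and (c) in Appendix B.

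### 6.1 Bi-log-concave or elliptical covariates preserve the rule.

By Lemma 2, it suffices to show that $T_F\in J$ for each admissible distribution function $F$.

We use a theorem of Barlow, Marshall and Proschan [15]: if two independent variables have log-concave survival functions, then so does their sum. Its version for variables bounded below implies the general version, by conditioning each variable to exceed $-n$ and letting $n\to\infty$. Applying the theorem also to the negated variables shows that independent sums preserve bi-log-concavity.

Under (i), we can write $\mu_F=F(S+R+\gamma'U)$, with $S$ affine in $A$ and $R$ affine in $V$. Then
$$E[\mu_F\mid A,V]=H(S+R),\qquad H(t)=E[F(t+\gamma'U)]. \tag{6}$$
Here $H$ is the distribution function of $\xi-\gamma'U$, where $\xi\sim F$ is independent of $U$. So $H$ is bi-log-concave, and Lemma 3 applies.

Under (ii), write $\mu_F=F(S+R)$, with $S$ affine in $A$ and $R$ linear in $(V,W)$. Replacing $V$ by $E[V\mid R]$ changes neither $E[V\mu_F]$ nor $E[AV\mu_F]$. For an elliptical distribution, $E[V\mid R]$ is affine in $R$. Lemma 3 applies to the monotone pair $(E[V\mid R],R)$. ∎

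### 6.2 Stratifying preserves the rule when the main effects keep their directions.

Discrete covariates violate condition (i), but they can be handled with a larger model.

**Corollary 2.** *Let $W$ take finitely many values, and let $A$ and $V$ be independent given $W$. Fit a separate intercept and separate coefficients of $A$ and $V$ at each level of $W$, with one common product term. Suppose that*
$$\operatorname{Cov}(A,Y\mid W=w)\operatorname{Cov}(V,Y\mid W=w)$$
*is nonnegative for all $w$, or nonpositive for all $w$. Then the rule holds for every admissible link.*

*Proof.* Without the product term, the levels are fitted separately. Center $A$ and $V$ within each level, and define $T(w)$ and $T_F(w)$ there. By Lemma 1, $\beta_F$ has the sign of $E[T(W)-T_F(W)]$.

Section 4.2 places $T_F(w)$ between $T_{\mathrm{RR}}(w)$ and $T_{\mathrm{RR}^*}(w)$. By hypothesis, these endpoints are in the same order at every level. The bounds therefore persist after averaging over $W$. ∎

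## 7 Discussion

### 7.1 How to apply

Theorem 1 applies to the population coefficients of a trial that assigns the exposure independently of the modifier. It applies exactly to sample coefficients when the cell sizes are proportional, or are weighted to be so.

It also applies to marginal structural models [16]. For a discrete exposure with positive assignment probabilities, the weights $P(A=a)/P(A=a\mid V,W)$ make $A$ independent of $(V,W)$. Theorem 2 shows that some such balancing is generally needed.

A reader can apply the criterion without access to the risks. The overall risk and the centered coefficients of a published linear probability model are enough.

### 7.2 Testing

In the setting of Theorem 1, one procedure covers all admissible links. Report a direction only when one-sided tests of level $\alpha/2$ find both relative-risk product terms to have that direction.

If a direction is wrong for even one admissible link, it is wrong for one of the two relative risks. The probability of reporting it is then at most $\alpha/2$. The total error probability is at most $\alpha$, asymptotically if the component tests are asymptotic. This is an intersection–union test [17], and it remains valid when the link to be reported is chosen after seeing the data.

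### 7.3 Limitations

Our results concern fits defined by (1). These include the usual logistic, Poisson and least-squares fits. They do not include maximum likelihood fits of misspecified probit or log-log models. Appendix C shows that this restriction cannot be removed.

When $b\in B$, Theorem 1 gives a link with a zero product term. With more than four cells, that link need not reproduce the true risks.

### 7.4 Future Research

- Theorem 2 assumes a binary exposure. We have not classified the valid designs in which both variables are continuous.
- The necessity in Theorem 3 assumes a binary modifier. Condition (ii) shows that continuous modifiers allow further possibilities.
- We have treated one product term at a time. Models containing several product terms require a different argument.

## Appendix A

We prove Theorem 3(b). Code $A$ and $V$ as 0 or 1, and assume that the rule is valid for the logit link. Put $\theta=E[W\mid V=1]-E[W\mid V=0]$ and $U=W-\theta V$. Fix a vector $\gamma$ and a number $\lambda>0$, and define
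$$H_v(t)=E\big[\Lambda(\lambda(t-\gamma'U))\mid V=v\big].$$
This is the distribution function of $\gamma'U+\xi/\lambda$ given $V=v$, where $\xi$ is an independent logistic variable. Both $H_0$ and $H_1$ are continuous and strictly increasing, and the two distributions have the same mean.

For any $t_0,t_1,\delta$, the risk $\Lambda(\lambda(t_V+\delta A-\gamma'U))$ has $\beta_{\mathrm{OR}}=0$. By Lemma 2, the adjusted relative-risk product terms have the same signs as the unadjusted ones. So RR and RR\* can never rank the strata
$$\big(H_0(t_0),H_0(t_0+\delta)\big)\quad\text{and}\quad\big(H_1(t_1),H_1(t_1+\delta)\big) \tag{7}$$
in the same strict order.

Suppose $H_0$ and $H_1$ are not translates. After relabelling, there are $p<q$ and $\delta$ with
$$H_0^{-1}(q)-H_0^{-1}(p)<\delta<H_1^{-1}(q)-H_1^{-1}(p).$$
We can then choose $t_0$ and $t_1$ so that
$$H_0(t_0)<p<H_1(t_1)<H_1(t_1+\delta)<q<H_0(t_0+\delta).$$
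Both relative risks are strictly larger in the first stratum of (7), a contradiction. So $H_0$ and $H_1$ are translates. Since their means agree, they are equal. Lemma 4 and (7) now show that $H_0$ is bi-log-concave.

Let $\lambda\to\infty$. It follows that $\gamma'U$ has the same distribution function $G$ at both levels of $V$. The log-concavity inequalities pass to $G$ and $1-G$ at continuity points, and then to all points by right-continuity. Since $\gamma$ was arbitrary, the Cramér–Wold theorem shows that $U$ is independent of $V$. This is condition (i). ∎

## Appendix B

We prove Theorem 3(c). By (6) and Lemma 3, it suffices to show that $H(t)=E[\Lambda(t+Z)]$ is bi-log-concave whenever $Z$ lies in an interval of length $\log\rho$ with $\rho\le17+12\sqrt2$.

### The constant is sufficient.

Fix $t$ and put $r=\Lambda(t+Z)$. Then $H'=E[r(1-r)]$ and $H''=E[r(1-r)(1-2r)]$. Let $\bar r$ and $s^2$ be the mean and variance of $r$ after reweighting its distribution by $r/E[r]$. Direct calculation gives
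$$(\log H)''=2s^2-\bar r(1-\bar r). \tag{8}$$

The variable $r$ lies in an interval $[p,q]$ whose endpoints have odds $x$ and $y=\rho x$. Hence $s^2\le(q-\bar r)(\bar r-p)$. Writing $z$ for the odds of $\bar r$,
$$\frac{s^2}{\bar r(1-\bar r)}\le\frac{(y-z)(z-x)}{z(1+x)(1+y)}\le\frac{(\sqrt y-\sqrt x)^2}{(1+x)(1+y)}\le\Big(\frac{\sqrt\rho-1}{\sqrt\rho+1}\Big)^2. \tag{9}$$
The second inequality uses $z+xy/z\ge2\sqrt{xy}$, and the third uses $1+xy\ge2\sqrt{xy}$.

The right side is at most $1/2$ exactly when $\rho\le(1+\sqrt2)^4=17+12\sqrt2$. In that case, (8) shows that $\log H$ is concave. Since $1-H(t)=E[\Lambda(-t-Z)]$, the same argument applies to $1-H$.

### The constant is sharp.

Let $\rho>17+12\sqrt2$. Let $Z$ equal $\frac12\log\rho$ with probability $1/(1+\sqrt\rho)$, and $-\frac12\log\rho$ otherwise. At $t=0$, every inequality in (9) is an equality, so $(\log H)''(0)>0$.

Lemma 4 now gives a logistic model with independent binary $A$, $V$ and $W=Z$ in which $\beta_{\mathrm{OR}}=0$, while the two relative-risk product terms have the same nonzero sign. ∎

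## Appendix C

### The two cumulative hazard ratios do not decide the odds ratio in a regression.

It was conjectured in [1] that, for two strata, OR agrees with HR and HR\* whenever those two agree. The regression version fails even under independence.

Let $V$ be uniform on $\{0,3,N,N+16\}$ in both arms. Let the risks be $(0.4,0.6,1,1)$ in arm 0 and $(0,0,0.1,0.9)$ in arm 1.

In each arm, consider the coefficients that exactly fit the two risks lying strictly between 0 and 1, measuring $V$ from $N$ in arm 1. All three links have tails that decay at least exponentially. The contribution of the other two cells to (1) therefore tends to zero as $N\to\infty$, uniformly near those coefficients. By strict convexity, the fitted slopes converge to the two-point slopes:

| Link | Arm 0 | Arm 1 |
|---|---|---|
| HR and HR\* | 0.1948 | 0.1928 |
| OR | 0.2703 | 0.2747 |

For large $N$, both hazard-ratio product terms are negative and the logistic product term is positive.

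### Among smooth admissible distribution functions, only the logistic obeys the rule under maximum likelihood.

Let $F$ be a twice continuously differentiable admissible distribution function with $F'>0$. Put $\omega=F'/\{F(1-F)\}$ and $I=\omega F'$. If $F$ is not logistic up to location and scale, there are $v_1<v_3$ with $\omega(v_1)\ne\omega(v_3)$. Let $v_2$ be their mean with weights $I(v_1)$ and $I(v_3)$, and let $V$ be uniform on these three points in both arms.

Start with risk $F(v)$ in both arms. By the implicit function theorem, adding a small function $h(v)$ to the risks in arm 1 changes its maximum likelihood slope, to first order, by
$$\frac{E[\omega(V)(V-v_2)h(V)]}{E[I(V)(V-v_2)^2]}.$$
The function $\omega(v)(v-v_2)$ is not affine on the three points. We can therefore choose $h$ to raise this slope while keeping $E[h(V)]=E[Vh(V)]=0$. Both relative-risk slopes are unchanged.

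Now shrink the risks in arm 1 very slightly toward their mean. This reduces the positive covariance between $V$ and $Y$ without changing the mean risk. By (4), both relative-risk slopes fall. Both relative-risk product terms are then negative, while the maximum likelihood product term remains positive. ∎
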